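# Hardness of Properly Learning DNF without the PCP Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Alekhnovich, Braverman, Feldman, Klivans and Pitassi proved that a polynomial-time PAC learner for DNF formulae whose hypotheses are ORs of thresholds would imply $\mathsf{NP}=\mathsf{RP}$. Their proof, like its later simplification, depends on the $n^{1-\gamma}$ inapproximability of the chromatic number. We give a short proof whose only hardness assumption from the literature is the NP-completeness of 3SAT. It has two parts:

- A learner yields an approximation algorithm for hitting set with edges of bounded size, and the ratio is a constant independent of that bound. The algorithm sorts the weights of each threshold in the hypothesis and tries the heaviest vertices.
- No such ratio is achievable unless $\mathsf{NP}=\mathsf{RP}$. This is known, but we prove it from scratch, without the PCP theorem.

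## 1 Introduction

Whether DNF formulae can be learned efficiently is among the oldest questions about Valiant's PAC model [Val84]. Under the assumption $\mathsf{NP}\neq\mathsf{RP}$, the basic negative result concerns learners whose output is a DNF formula or, more generally, a union of halfspaces. The result is easy to state, but the existing proofs rest on some of the deepest work in hardness of approximation. This paper shows that elementary arguments suffice.

### 1.1 Previous Work

Pitt and Valiant [PV88] used graph coloring to prove hardness when the hypothesis may be only slightly larger than the target. Alekhnovich et al. [ABF+08] removed the size restriction and allowed ORs of thresholds. They build examples from a power of a graph and analyze them with the covering lemma of Linial and Vazirani [LV89]. Their source of hardness is the theorem of Feige and Kilian [FK96] that chromatic number $n^{\gamma}$ is hard to distinguish from $n^{1-\gamma}$, for every $\gamma>0$. That theorem builds on Håstad's proof system for clique [Hås99], and so on the PCP theorem, parallel repetition and the analysis of the long code.

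Feldman [Fel09] extended the result to learners with membership queries. The simplest earlier proof we know is due to Chalermsook, Laekhanukit and Nanongkai [CLN14]. They recast the reduction as an inequality for lexicographic graph products, but still need the same coloring gap and a lower bound on the chromatic number of a product.

Hitting set has long been used to prove hardness for learning conjunctions and decision trees [Hau88, HJLT95, ABF+08]. Koch, Strassle and Tan [KST23] use its parameterized version against DNF hypotheses. Their targets are juntas, and their result assumes the randomized Exponential Time Hypothesis.

### 1.2 Our Results

We reprove the main theorem of Alekhnovich et al. (Theorem 4 in their manuscript of February 2005) at full strength.

**Theorem 1** *Suppose an algorithm $\mathcal A$ learns every $n$-variable function of DNF size $s$, under every distribution and to every error $\epsilon$, in time $\mathrm{poly}(n,s,1/\epsilon)$, with success probability $2/3$ and with an OR of thresholds as its hypothesis. Then $\mathsf{NP}=\mathsf{RP}$.*

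A term is a threshold, so the theorem covers proper learning of DNF formulae and of unions of halfspaces. By negation it covers CNF formulae and intersections of halfspaces. It follows from two statements about $\tau(G)$, the size of a smallest hitting set of a hypergraph $G$. The *rank* of $G$ is the size of its largest edge.

**Theorem 2** *If $\mathcal A$ exists, then there is a constant $C$ with the following property. For every fixed $d$, a randomized polynomial-time algorithm, given $G$ of rank at most $d$ and an integer $k\ge\tau(G)$, finds a hitting set of size at most $Ck$ with probability at least $1/2$.*

**Theorem 3** *For every $C$ there is a $d$ such that, for hypergraphs of rank at most $d$, it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)>Ck$.*

Theorem 2 is the main new step. Much sharper forms of Theorem 3 are known through the PCP theorem [Tre01, DGKR05]. We prove it directly so that no part of the difficulty is left to a citation. We do not address the other theorems of [ABF+08], or the tight ratios for minimum consistent hypotheses in [CLN14].

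### 1.3 Our Approach

#### 1.3.1 From a Learner to a Hitting Set

Each vertex gets two variables. A positive example is a sparse random set of variables, and a negative example also contains both variables of every vertex of some edge. A positive example meets a small hitting set only logarithmically often, and this gives a target of polynomial size. If the heaviest vertices of a threshold miss an edge, we can trade heavy variables for that edge and make the threshold accept a negative example.

Sorting the coefficients and exchanging heavy variables for light ones is an idea from Lemma 24 of the manuscript of [ABF+08]. What changes is the distribution, which lets a constant gap do the work of a polynomial gap and a graph product.

#### 1.3.2 A Constant Gap for Hitting Set

We begin with tests of polylogarithmic size. These were constructed by Babai, Fortnow, Levin and Szegedy [BFLS91] before the PCP theorem. Our proof combines the axis-parallel line test [BFL91, FGL+96, FHS94], the vanishing certificate of Ben-Sasson and Sudan [BS08], and pairwise independent sampling [CG89].

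We then encode the variables of each test by a multilinear form. This is the code behind the cube scheme for private information retrieval [CGKS98], and Amireddy et al. [ABS+26] use such encodings in their recent proof of the PCP theorem. We need much less than they do. A hitting set must meet *every* edge, so we can simply forbid all conflicting decodings, in the style of [FGL+96, Gol01], and the encoding never has to be tested. Lin [Lin21] makes a related use of local decoding for parameterized clique. Finally, we enlarge the gap by self-composition, as Alekhnovich and Razborov [AR01] do for monotone circuits.

## 2 Preliminaries

### 2.1 Learning Model

A learner for a target $f$ under a distribution $\mathcal D$ receives independent examples $(x,f(x))$ with $x\sim\mathcal D$. Its hypothesis $g$ has error $\Pr_{\mathcal D}[g\ne f]$. A *threshold* is a predicate $\sum_i w_ix_i\le\theta$, given by its integer coefficients. We identify a Boolean vector with the set of its variables that equal 1.

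The size of a DNF formula is its number of literal occurrences. Counting terms instead changes it by a factor of at most $n$. Logarithms are to base 2.

### 2.2 Hypergraphs and Polynomials

A hypergraph $G=(U,E)$ has at least one edge, and its edges are nonempty subsets of $U$. A *hitting set* is a subset of $U$ that meets every edge.

A polynomial has *individual degree* below $D$ if its degree in each variable is below $D$. We use Lagrange interpolation and the Schwartz–Zippel bound: a nonzero polynomial of total degree $\Delta$ vanishes on at most a $\Delta/q$ fraction of $\mathbb F_q^m$.

## 3 Hardness of Learning DNF by ORs of Thresholds

This section proves Theorem 2 and deduces Theorem 1. Fix an integer $a\ge1$ such that $\mathcal A$ runs in time $(ns/\epsilon)^a$ for $\epsilon\le 1/2$, and set
$$\lambda=4^{a+2},\qquad C=4(a+1)\lambda .$$
These constants depend only on $\mathcal A$.

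### 3.1 The Distribution

Let $G=(U,E)$ have $N$ vertices and constant rank $d$. The learning problem has $2N$ variables, indexed by $U\times\{0,1\}$. A *move* is a pair $(e,R)$ with $e\in E$, $R\subseteq U\times\{0,1\}$ and $|R|\le 2d$. Let $B$ be the number of moves, so that $4^d\le B\le (2N)^{O(d)}$. Put
$$\epsilon=\frac1{8B},\qquad t=\Big\lceil\log\frac{4N^3}{\epsilon}\Big\rceil,\qquad T=4^{at},\qquad p=\frac{t}{\lambda k}.$$
Then $2d+5\le t=O(\log 2N)$, and $T$ is polynomial in $N$.

Two cases need no learner. If $Ck\ge N$, output $U$. If $k\le t$, repeatedly branch on the vertices of an edge not yet hit; this search has at most $d^k=\mathrm{poly}(N)$ leaves. So assume $Ck<N$ and $k>t$. In particular $p<1/2$.

**Definition 4** *A positive example $X$ is drawn as follows. Independently for each $u\in U$, it contains only $(u,0)$ with probability $p$, only $(u,1)$ with probability $p$, and otherwise neither. A negative example is*
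$$Y=(X\setminus R)\cup(e\times\{0,1\}),$$
*where $X$ is drawn as above and $(e,R)$ is an independent, uniformly random move. The distribution $\mathcal D$ is the equal mixture of $X$ and $Y$.*

### 3.2 The Case of a Small Hitting Set

**Lemma 5** *If $\tau(G)\le k$, then some DNF formula $f$ of size at most $2N^22^t$ rejects every negative example and satisfies $\Pr[f(X)=0]\le 2^{-t}/T$.*

**Proof:** Let $H$ be a hitting set with $|H|\le k$. For $\sigma:H\to\{0,1\}$, consider the term
$$\bigwedge_{u\in H}\neg x_{u,\sigma(u)} .$$
Every negative example contains both variables of some $u\in H$, so every such term rejects it.

Call a positive example *sparse* if it has at most $t$ elements in $H\times\{0,1\}$. These elements belong to distinct vertices, so the term of a random $\sigma$ accepts a given sparse example with probability at least $2^{-t}$. The OR of $2N2^t$ independent random terms therefore rejects it with probability at most $\exp(-2N)<3^{-N}$. There are $3^N$ positive examples, so some such OR accepts all the sparse ones. Let $f$ be this OR. Then
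$$\Pr[f(X)=0]\le\binom kt(2p)^t\le\Big(\frac{6kp}{t}\Big)^t=\Big(\frac6\lambda\Big)^t\le \frac{2^{-t}}{T}.\qquad\square$$

### 3.3 The Case of a Hypothesis That Reveals No Hitting Set

Let $h$ be the threshold $\sum w_{u,b}\,x_{u,b}\le\theta$. Let $K(h)$ consist of the $Ck$ vertices $u$ for which $\max(w_{u,0},w_{u,1})$ is largest, with ties broken in a fixed order. For each $u\in K(h)$, choose one variable attaining this maximum and call it *heavy for $h$*. A heavy variable weighs at least as much as either variable of any vertex outside $K(h)$.

**Lemma 6** *Let $g$ be an OR of at most $T$ thresholds $h$, and suppose that none of the sets $K(h)$ is a hitting set. Then*
$$\Pr[g(X)=1]\le \tfrac14+B\cdot\Pr[g(Y)=1].$$

**Proof:** Let $W_h$ count the elements of $X$ that are heavy for $h$. It is binomial with parameters $Ck$ and $p$, and $Ckp=4(a+1)t$. By Markov's inequality,
$$\Pr[W_h<2d]\le 4^d\,\mathbb E\big[2^{-W_h}\big]=4^d(1-p/2)^{Ck}\le 4^d\exp(-2(a+1)t)\le\frac{4^{d-t}}{T}\le\frac1{4T}.$$
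So, except with probability $1/4$, we have $W_h\ge2d$ for every $h$ in $g$.

Fix an $X$ with this property, and suppose some $h$ in $g$ accepts it. Choose an edge $e$ disjoint from $K(h)$, and let $J=(e\times\{0,1\})\setminus X$. Since $|J|\le 2d$, there is a set $R\subseteq X$ of exactly $|J|$ variables that are heavy for $h$. The move $(e,R)$ replaces $R$ by $J$. This does not increase the total weight, so $h$ accepts the result. Hence, conditioned on any such $X$, we have $g(Y)=1$ with probability at least $1/B$. $\square$

**Proof (of Theorem 2):** Run $\mathcal A$ with error parameter $\epsilon$ for at most $T$ steps. Answer each request for an example with a fresh $(X,1)$ or $(Y,0)$, each with probability $1/2$. If $\mathcal A$ returns a hypothesis $g$, check $K(h)$ for every threshold $h$ of $g$, and output one of these sets if it is a hitting set.

Let $f$ be given by Lemma 5, and let $s\le 2N^22^t$ be its minimum DNF size. Since $2Ns/\epsilon\le4^t$, the learner needs at most $T$ steps on this target. Our labels agree with $f$ on all of the at most $T$ examples, except with probability $2^{-t}\le1/32$. So with probability at least $2/3-1/32$ we obtain an OR $g$ of at most $T$ thresholds with $\Pr_{\mathcal D}[g\ne f]\le\epsilon$. For this $g$,
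$$\Pr[g(Y)=1]\le2\epsilon=\frac1{4B},\qquad \Pr[g(X)=1]\ge1-2\epsilon-2^{-t}>\frac12 .$$
These bounds violate the inequality of Lemma 6, so some $K(h)$ is a hitting set.

The examples can be generated from fair coins in polynomial time with total statistical error below $1/10$, which leaves the success probability above $1/2$. If $\mathcal A$ expects $s$ as an input, we try every value up to $2N^22^t$. $\square$

**Proof (of Theorem 1):** Take $C$ from Theorem 2, and then $d$ from Theorem 3. Reduce a 3SAT instance to $(G,k)$ and run the algorithm of Theorem 2. Accept if it returns a hitting set of size at most $Ck$. A satisfiable instance is accepted with probability at least $1/2$, and an unsatisfiable one never is. Thus 3SAT is in $\mathsf{RP}$. $\square$

## 4 Hardness of Approximating Hitting Set

It remains to prove Theorem 3. Sections 4.1 and 4.2 produce some constant gap (Lemma 9), and Section 4.3 enlarges it. A reader willing to assume the PCP theorem can go straight to Section 4.3, since that theorem already gives Lemma 9 for vertex cover in graphs [ALM+98].

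### 4.1 Tests of Polylogarithmic Size

Fix a field $\mathbb F$ of order $q$ and an integer $D\ge1$. An axis-parallel line is *bad* for $f:\mathbb F^m\to\mathbb F$ if the restriction of $f$ to it is not a polynomial of degree below $D$. Let $\delta_i(f)$ be the fraction of lines in direction $i$ that are bad, and let $\delta(f)=\sum_i\delta_i(f)$.

**Lemma 7** *If $\delta(f)+mD/q\le\eta\le 1/(6D)$, then $f$ differs from some polynomial of individual degree below $D$ on at most a $2\eta$ fraction of $\mathbb F^m$.*

**Proof:** We use induction on $m$, the case $m=0$ being trivial. Write $\delta=\delta(f)$. The slices $f_v=f(\cdot,v)$, for $v\in\mathbb F$, have average $\delta(f_v)$ at most $\delta$. At least $D$ of them satisfy $\delta(f_v)\le\delta+D/q$, because otherwise the average would exceed $(1-D/q)(\delta+D/q)\ge\delta$.

The induction hypothesis applies to these $D$ slices with the same $\eta$. Interpolate the resulting $D$ polynomials in the last variable to obtain $P$, of individual degree below $D$. Let $\mu=\Pr[f\ne P]$. If a line in direction $m$ is not bad, and $f=P$ where it meets the $D$ slices, then $f=P$ on the whole line. Hence
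$$\mu\le\eta+2D\eta\le1/2 .$$

To improve this bound, start at a uniform point and resample its coordinates one at a time. The first and last points are independent. So with probability $\mu(1-\mu)$ the walk starts where $f\ne P$ and ends where $f=P$, and then some step passes from $f\ne P$ to $f=P$. Step $i$ does so with probability at most $\delta_i(f)+D/q$: on a line that is not bad, $f-P$ is either identically zero or has fewer than $D$ roots. Therefore $\mu(1-\mu)\le\eta$, and $\mu\le2\eta$. $\square$

From now on $\varphi$ is a 3CNF formula on $n$ variables and $\ell=\lceil\log n\rceil$. By adding unused variables, we may assume that $n$ exceeds any fixed constant.

**Lemma 8** *There are an absolute integer constant $c$ and a polynomial-time algorithm that maps $\varphi$ to 3CNF formulae $\psi_1,\dots,\psi_M$ over a common set of variables, each containing at most $\ell^c$ of them, such that:*

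- *if $\varphi$ is satisfiable, then some assignment satisfies every $\psi_j$;*
- *if $\varphi$ is unsatisfiable, then every assignment falsifies at least half of the $\psi_j$.*

**Proof:** Let $r$ be least with $\ell^r\ge n$. Put $m=3r+3$ and $D=2\ell$, and let $\mathbb F$ have prime order $q\in[\ell^4,2\ell^4]$. For large $n$ we have $m\le\ell$. Also $q^m\le(n\ell^2)^{15}$ is polynomial in $n$.

Let $\Lambda=\{0,\dots,\ell-1\}\subseteq\mathbb F$, and name the variables of $\varphi$ by distinct points of $\Lambda^r$. Write $x\in\mathbb F^m$ as $(u_1,u_2,u_3,b_1,b_2,b_3)$, with $u_j\in\mathbb F^r$ and $b_j\in\mathbb F$. Repeating literals if necessary, represent each clause by a point $x\in\Lambda^m$ that says "variable $u_j$ has value $b_j$ for some $j$". Let $\Phi$ be the polynomial of individual degree below $\ell$ that equals 1 at these points and 0 on the rest of $\Lambda^m$. Let $Z(y)=\prod_{v\in\Lambda}(y-v)$.

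Given functions $A:\mathbb F^r\to\mathbb F$ and $Q_1,\dots,Q_m:\mathbb F^m\to\mathbb F$, say that $x$ *passes* if

1. no axis-parallel line through $u_1$ is bad for $A$;
2. no axis-parallel line through $x$ is bad for any $Q_i$; and
3. the following equation holds:
$$\Phi(x)\prod_{j=1}^3\big(A(u_j)-b_j\big)=\sum_{i=1}^m Z(x_i)\,Q_i(x).\tag{1}$$

*If $\varphi$ is satisfiable, then all points can be made to pass.* Let $A$ be a polynomial of individual degree below $\ell$ that extends a satisfying assignment. The left side of (1) has individual degree below $D$ and vanishes on $\Lambda^m$. Divide it by $Z(x_1)$, divide the remainder by $Z(x_2)$, and so on. The quotients $Q_i$ have individual degree below $D$. The last remainder has individual degree below $\ell$ and vanishes on $\Lambda^m$, so it is zero.

*If at most a $D/q$ fraction of the points fail, then $\varphi$ is satisfiable.* For each of $A,Q_1,\dots,Q_m$ and each direction, at most a $D/q$ fraction of the lines are bad. So Lemma 7 applies to each function with $\eta=2mD/q\le4/\ell^2\le 1/(6D)$. Replace the functions by the polynomials it provides. Equation (1) then fails on at most a fraction $D/q+2\eta(m+3)=O(1/\ell)$ of the points. Its two sides have total degree at most $2mD=\eta q$, so by Schwartz–Zippel they are the same polynomial. At a point representing a clause, $\Phi$ is 1 and the right side is 0, so $A(u_j)=b_j$ for some $j$. Setting $u$ true exactly when $A(u)=1$ therefore satisfies $\varphi$.

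Now make one test for each $(x,y)\in\mathbb F^m\times\mathbb F^m$. It checks that $x+vy$ passes for every $v\in\mathbb F$. For random $(x,y)$ these $q$ points are uniform and pairwise independent. If $\varphi$ is unsatisfiable, the number of them that fail has mean $\nu>D$ and variance at most $\nu$. By Chebyshev's inequality, the test then accepts with probability at most $1/\nu<1/2$.

Represent each value of $A,Q_1,\dots,Q_m$ by $\lceil\log q\rceil$ Boolean variables, read as an integer modulo $q$. With the values of $\Phi$ hardwired, each test is a circuit of size $\mathrm{poly}(m,q)=\ell^{O(1)}$. Convert it to a 3CNF formula in the usual way, with a fresh variable for each gate. $\square$

### 4.2 From Tests to a Hypergraph

**Lemma 9** *There are constants $d_0$ and $\gamma>0$ and a polynomial-time map $\varphi\mapsto(G,k)$, with $G$ of rank at most $d_0$, such that $\tau(G)\le k$ if $\varphi$ is satisfiable and $\tau(G)\ge(1+\gamma)k$ otherwise.*

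**Proof:** Take $\psi_1,\dots,\psi_M$ from Lemma 8. Give each $\psi_j$ its own *table*, with one *cell* for every $y=(y_1,\dots,y_c)\in(\mathbb F_2^\ell)^c$. The total number of cells is $k=M2^{c\ell}=\mathrm{poly}(n)$. The vertices of $G$ are the $2k$ pairs (cell, bit).

For each $j$, label the variables of $\psi_j$ by distinct tuples $i=(i_1,\dots,i_c)\in[\ell]^c$. Let $\mathbf e_1,\dots,\mathbf e_\ell$ be the unit vectors of $\mathbb F_2^\ell$. An *$i$-box* of a table is a set of $2^c$ cells of the form
$$\{(y_1+\sigma_1\mathbf e_{i_1},\dots,y_c+\sigma_c\mathbf e_{i_c}):\sigma\in\{0,1\}^c\}.$$
For each $i$, the $i$-boxes partition the table.

Suppose the variable $z$ has label $i$ in some $\psi_j$. A *reading of $z$* is a set of $2^c$ vertices that gives one bit to each cell of an $i$-box in table $j$. Its *value* is the sum of these bits modulo 2. A variable has readings in the table of every formula that contains it. The edges of $G$ are:

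1. the two vertices of any one cell;
2. the union of any two readings of the same variable that have different values;
3. for each clause of each $\psi_j$, any union of readings, one for each variable of the clause, whose values falsify the clause.

The rank is at most $d_0=3\cdot2^c$, and $G$ can be built in polynomial time.

Suppose an assignment satisfies every $\psi_j$. Let $\alpha_{j,i}$ be the value it gives to the variable labelled $i$ in $\psi_j$, or 0 if that label is unused. In cell $y$ of table $j$, write the bit
$$L_j(y)=\sum_{i\in[\ell]^c}\alpha_{j,i}\,(y_1)_{i_1}\cdots(y_c)_{i_c}\in\mathbb F_2 .$$
Since $L_j$ is linear in each of $y_1,\dots,y_c$, its sum over any $i$-box is $L_j(\mathbf e_{i_1},\dots,\mathbf e_{i_c})=\alpha_{j,i}$. So every reading contained in these $k$ vertices has the correct value, and these vertices contain no edge. The other $k$ vertices form a hitting set.

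Now suppose $\varphi$ is unsatisfiable. Let $H$ be a hitting set and $I$ its complement, which contains no edge. Call a cell *blank* if both of its vertices are in $H$. By the edges of type 1, $|H|$ equals $k$ plus the number of blank cells. By the edges of type 2, some assignment $\alpha$ agrees with every reading contained in $I$.

Suppose less than a $2^{-c}$ fraction of table $j$ is blank. Then for every $i$, some $i$-box has no blank cell, so every variable of $\psi_j$ has a reading contained in $I$. By the edges of type 3, $\alpha$ satisfies $\psi_j$. But $\alpha$ falsifies at least half of the formulae, so at least half of the tables have a $2^{-c}$ fraction or more of their cells blank. Hence $|H|\ge(1+2^{-c-1})k$. $\square$

### 4.3 Amplifying the Gap

For $G=(U,E)$ and $G'=(U',E')$, define $G\circ G'$ on the vertex set $U\times U'$ as follows. For each $e\in E$ and each choice of edges $e_u\in E'$, one for every $u\in e$, it has the edge $\bigcup_{u\in e}\{u\}\times e_u$. Its rank is the product of the two ranks.

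**Lemma 10** $\tau(G\circ G')=\tau(G)\,\tau(G')$.

**Proof:** For $S\subseteq U\times U'$, let $S_u=\{u':(u,u')\in S\}$. The set $S$ misses an edge exactly when there is an $e\in E$ such that, for every $u\in e$, the set $S_u$ misses an edge of $G'$. So $S$ is a hitting set exactly when
$$\{u: S_u\text{ is a hitting set of }G'\}$$
is a hitting set of $G$. The smallest such $S$ has $\tau(G)\tau(G')$ elements. $\square$

**Proof (of Theorem 3):** Take $(G,k)$ from Lemma 9, and choose a constant $j$ with $(1+\gamma)^j>C$. The $j$-fold composition of $G$ has rank at most $d=d_0^{\,j}$ and can be built in polynomial time. By Lemma 10, its smallest hitting set has size at most $k^j$ if $\varphi$ is satisfiable, and more than $Ck^j$ otherwise. $\square$

## References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008. Numbering here follows the manuscript *New Results on Hardness of Proper Learning and Beyond*, February 2005.

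[ABS+26] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429, 2026.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[AR01] M. Alekhnovich and A. Razborov. Resolution is not automatizable unless W[P] is tractable. *FOCS*, 2001.

[BFL91] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

[BFLS91] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

[CG89] B. Chor and O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 1989.

[CGKS98] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *JACM*, 1998.

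[CLN14] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014. arXiv:1408.0828.

[DGKR05] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

[Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 2009.

[FGL+96] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.

[FHS94] K. Friedl, Z. Hátsági, and A. Shen. Low-degree tests. *SODA*, 1994.

[FK96] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *CCC*, 1996.

[Gol01] O. Goldreich. Using the FGLSS-reduction to prove inapproximability results for minimum vertex cover in hypergraphs. ECCC TR01-102, 2001.

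[Hås99] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.*, 1999.

[Hau88] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 1988.

[HJLT95] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower bounds on learning decision lists and trees. *STACS*, 1995.

[KST23] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. *SODA*, 2023. arXiv:2210.06375.

[Lin21] B. Lin. Constant approximating $k$-clique is W[1]-hard. *STOC*, 2021.

[LV89] N. Linial and U. Vazirani. Graph products and chromatic numbers. *FOCS*, 1989.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.

[Tre01] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.
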